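\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\cL}{\mathcal L}

\title[Posterior convergence for Gibbs measures]
{Exponential posterior convergence for Gibbs measures via the arithmetic--geometric mean inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Bayesian procedure is consistent if its posterior distributions concentrate at the parameter that produced the data. Lopes, Lopes and Varandas showed that, for a directly observed Gibbs measure on a subshift of finite type, the concentration is almost surely exponentially fast. We give a short proof of their theorem from the definitions. It rests on one observation: the geometric mean of two distinct Jacobians lies below their arithmetic mean, which is again a Jacobian, so its transfer operator loses mass. No large deviations, entropy, equilibrium states or ergodic theorem are involved. The proof also gives an exponential bound in mean, and it applies to potentials that are only continuous.
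\end{abstract}

\maketitle

\section{Introduction and statement of the main result}

\subsection{Bayesian inference}

Bayes' rule turns a prior distribution on a set of parameters into a posterior one, weighting each parameter by the probability it assigns to the data. When the data come from one of the models, one hopes that the posterior will find that model, and quickly. For data read along an orbit of a dynamical system the observations are dependent, and the classical theorems on independent samples do not apply as they stand.

For Gibbs measures on mixing subshifts of finite type, consistency was proved by McGoff, Mukherjee and Nobel \cite[Theorem~3]{MMN}, using joinings, fiber entropy and the uniqueness of equilibrium states. The exponential speed is the main theorem of Lopes, Lopes and Varandas \cite[Theorem~A]{LLV}. Their argument combines the large deviation theorem of \cite{VZ} for almost additive sequences with relative entropy, the variational principle, and the theorems of Birkhoff and Shannon--McMillan--Breiman. The recent exposition \cite{Lo} also presents the result as a consequence of large deviations. Exponential asymptotics in more general frameworks were obtained by Shalizi \cite{Sh}, from an equipartition property and sieve conditions, and by Su and Mukherjee \cite{SM}, from process-level large deviations. One can also adapt the classical method of Wald \cite{Wald} and Berk \cite{Berk}. This is more direct, but it still needs the ergodicity of Gibbs measures, the pointwise ergodic theorem and the strict positivity of relative entropy.

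In this article we prove \cite[Theorem~A]{LLV} without any of these tools. They are replaced by Lemma~\ref{le:mean}, which compares two finite sums term by term using $\sqrt{uv}\leqslant (u+v)/2$. The only results quoted in the proof are Markov's inequality and the Borel--Cantelli lemma.

The ingredients have a history. The finite cover of the wrong parameters is due to Wald \cite{Wald}, and the lower bound for the denominator of the posterior through a neighborhood of the true parameter is standard since Schwartz \cite{Sch}. Taking square roots before expectations is a familiar device in Bayesian consistency; the closest use known to us is that of Walker \cite{Wa}, for independent samples. Geometric means of transition kernels were used by Koopmans \cite{Ko} to discriminate between two Markov processes (see also \cite[Proposition~7.1]{Ne}). Tests between two Gibbs measures are studied through large deviations in \cite{FLL,DLL}, and Hellinger integrals of $g$-measures appear in \cite{JOP}. For Lipschitz potentials, the conclusion of Lemma~\ref{le:mean} is an instance of the strict convexity of the pressure (cf.\ \cite{PP}). Our contribution is to notice that this instance has a proof of a few lines and that it suffices for the whole theorem.

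\subsection{Gibbs posterior inference}

\subsubsection*{Observed system}
Let $\sigma\colon\Omega\to\Omega$ be a transitive subshift of finite type, where $\Omega\subset\{1,\dots,q\}^{\mathbb N}$ is defined by an irreducible matrix $M$ of zeros and ones. Thus any symbol leads to any symbol in $k$ transitions, for some $1\leqslant k\leqslant q$. We write $C_n(y)$ for the cylinder of points that begin with $y_1\dots y_n$, and $[i]$ for the cylinder of points that begin with $i$. At time $n$ the observer knows $C_n(y)$.

\subsubsection*{Model families}
A potential $A\in C(\Omega)$ defines a positive operator on $C(\Omega)$ by $\cL_Ag(x)=\sum_{\sigma z=x}e^{A(z)}g(z)$. Its iterates are
\begin{equation}\label{eq:iterate}
\cL_A^ng(x)=\sum_{\sigma^nz=x}e^{S_nA(z)}g(z),
\qquad S_nA=\sum_{j=0}^{n-1}A\circ\sigma^j .
\end{equation}
If $\cL_A1=1$, one calls $A$ \emph{normalized} and $e^A$ a \emph{Jacobian}. A model family consists of normalized potentials $f_\theta=\log J_\theta$ and probability measures $\mu_\theta$ on $\Omega$, indexed by a metric space $\Theta$, such that
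\begin{equation}\label{eq:fixed}
\int \cL_{f_\theta}g\,d\mu_\theta=\int g\,d\mu_\theta
\qquad\text{for all } g\in C(\Omega),
\end{equation}
and such that the maps $\theta\mapsto\mu_\theta(C_n(y))$ are Borel. When $f_\theta$ is Lipschitz, \eqref{eq:fixed} is the definition of the Gibbs measure used in \cite{LLV}.

\subsubsection*{Posterior distributions}
Let $\Pi_0$ be a Borel probability measure on $\Theta$. The Gibbs posterior for the direct observation loss of \cite{LLV} is the usual Bayes posterior,
\begin{equation}\label{eq:posterior}
\Pi_n(E\mid y)=\frac{\int_E\mu_t(C_n(y))\,d\Pi_0(t)}{\int_\Theta\mu_t(C_n(y))\,d\Pi_0(t)},
\qquad E\subset\Theta \text{ Borel}.
\end{equation}

We state the theorem next and illustrate it in Section~\ref{sec:examples}. Section~\ref{sec:prelim} contains two lemmas, and Section~\ref{sec:proof} deduces the theorem from them.

\subsection{Setting and main result}

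Fix $\theta_0\in\Theta$ and let $B_\delta$ be the open ball of radius $\delta$ about it. We assume that
\begin{itemize}
\item[(i)] $\Theta$ is compact, and $\theta\mapsto f_\theta$ is injective and continuous for $\|\cdot\|_\infty$;
\item[(ii)] every open neighborhood of $\theta_0$ has positive $\Pi_0$-measure.
\end{itemize}

\begin{maintheorem}\label{thm:main}
For each $\delta>0$ there are constants $c_\delta,D_\delta>0$ such that
\begin{equation}\label{eq:inmean}
\int\Pi_n(\Theta\setminus B_\delta\mid y)\,d\mu_{\theta_0}(y)\leqslant D_\delta\,e^{-2c_\delta n}
\qquad\text{for all } n\geqslant1 .
\end{equation}
Moreover, for $\mu_{\theta_0}$-almost every $y$ one has $\Pi_n(\cdot\mid y)\to\delta_{\theta_0}$ in the weak$^*$ topology and, for each $\delta>0$,
\begin{equation}\label{eq:as}
|\Pi_n(B_\delta\mid y)-1|\leqslant e^{-c_\delta n}
\qquad\text{for all large } n .
\end{equation}
\end{maintheorem}

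\begin{remark}
In \cite{LLV} the set $\Theta$ is a compact box in $\mathbb R^k$, the map $\theta\mapsto f_\theta$ is injective and continuous in the Lipschitz norm, and $\Pi_0$ has a positive continuous density. These assumptions imply (i) and (ii) for every $\theta_0$, so the second assertion above contains \cite[Theorem~A]{LLV} in full. As in that theorem, $c_\delta$ is not claimed to be optimal. Theorems~B and~C of \cite{LLV} are separate statements about other loss functions, and we do not reprove them; see Example~\ref{ex:loss}.
\end{remark}

\section{Examples}\label{sec:examples}

Nothing in this section is used in the proof. We begin with the case in which the mechanism can be seen in one step.

\begin{example}
Let $\Omega=\{1,2\}^{\mathbb N}$, let $\Pi_0$ be uniform on $\Theta=[\frac14,\frac34]$, and let $J_\theta$ equal $\theta$ on $[1]$ and $1-\theta$ on $[2]$. For $\theta\ne\theta_0$,
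\[
\cL_{(f_\theta+f_{\theta_0})/2}1=\sqrt{\theta\theta_0}+\sqrt{(1-\theta)(1-\theta_0)}<1 .
\]
For Markov measures, two distinct Jacobians may agree at all the preimages of some point, and the left side then equals $1$ at that point. This is why Lemma~\ref{le:mean} passes to an iterate.

The example also shows that $c_\delta$ has to depend on $\delta$. The posterior density is proportional to $\theta^k(1-\theta)^{n-k}$ for some $0\leqslant k\leqslant n$, so its logarithm is $4n$-Lipschitz. Take $\theta_0=\frac12$ and $\delta<\frac18$. Translating each half of $B_\delta$ outwards by $\delta$ gives $\Pi_n(\Theta\setminus B_\delta\mid y)\geqslant e^{-4\delta n}\,\Pi_n(B_\delta\mid y)$, which forces $c_\delta\leqslant4\delta$.
\end{example}

\begin{example}
The sampling measure need not be ergodic. Bramson and Kalikow \cite{BK} constructed a positive continuous Jacobian $J_0$ on $\{1,2\}^{\mathbb N}$ for which two distinct invariant probability measures satisfy \eqref{eq:fixed}. Let $\mu_0$ be their average. Put $\Theta=\{0\}\cup\{1/k: k\geqslant1\}$ and $J_\theta=(1-\theta)J_0+\theta/2$, and for $\theta\neq0$ let $\mu_\theta$ be any solution of \eqref{eq:fixed}. Theorem~\ref{thm:main} applies with $\theta_0=0$ and any fully supported prior.
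\end{example}

Our proof compares nearby parameters uniformly in $n$. The last example shows that, for general loss functions, asymptotics at each fixed parameter are no substitute for such a comparison.

\begin{example}\label{ex:loss}
Let $\Pi_0$ be Lebesgue measure on $[0,1]$. A loss $\ell_n(\theta)$ gives a Gibbs posterior with density proportional to $e^{-\ell_n}$. Consider
\[
\varphi_n(\theta)=n\max\{0,1-e^{2n}\theta\},\qquad
\psi_n(\theta)=n+n^3\max\{0,1-|n\theta-1|\}.
\]
These functions are continuous and nonnegative, and both sequences are almost additive at each fixed $\theta$, with a constant depending on $\theta$.

The limit of $\varphi_n/n$ is $\mathbf 1_{\{0\}}$, which is upper semicontinuous and has a unique maximum point. Yet $\int(e^{\varphi_n}-1)\,d\Pi_0\leqslant e^{-n}$, so for $\ell_n=-\varphi_n$ the posterior tends to $\Pi_0$ and not to $\delta_0$. Next, $\psi_n/n\to1$ pointwise, but for $n\geqslant 2$ the second term of $\psi_n$ has integral $n^2$ and is supported in $[0,2/n]$. So for $\ell_n=-\log\psi_n$ the posterior tends to $\delta_0$ and not to $\Pi_0$. Hence Theorems~B and~C of \cite{LLV}, in the version dated August 2021, have to be read with some uniformity in $\theta$.
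\end{example}

\section{Preliminaries}\label{sec:prelim}

\subsection{The Gibbs property}

The first lemma is standard. In \cite{LLV} it is part of the setting, with $K_n$ independent of $n$, so a reader interested only in that setting may skip its proof.

\begin{lemma}\label{le:gibbs}
There are numbers $K_n=e^{o(n)}$ such that, for all $\theta\in\Theta$, $y\in\Omega$ and $n\geqslant1$,
\[
K_n^{-1}e^{S_nf_\theta(y)}\leqslant\mu_\theta(C_n(y))\leqslant K_n\,e^{S_nf_\theta(y)} .
\]
\end{lemma}

\begin{proof}
Let $L=\max_\theta\|f_\theta\|_\infty$, and let $v_k$ be the supremum of the oscillations of the $f_\theta$ on cylinders of length $k$. Uniform continuity on $\Theta\times\Omega$ gives $v_k\to0$. By \eqref{eq:fixed} and \eqref{eq:iterate},
\[
\mu_\theta(C_n(y))=\int\cL^n_{f_\theta}\mathbf 1_{C_n(y)}\,d\mu_\theta
=\int_{\{x\,:\,M(y_n,x_1)=1\}}e^{S_nf_\theta(y_1\dots y_nx)}\,d\mu_\theta(x).
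\]
The exponent is within $v_1+\dots+v_n$ of $S_nf_\theta(y)$, and the domain of integration contains some $[i]$. Every point has a preimage in $[i]$ under one of $\sigma,\dots,\sigma^q$, so $\sum_{k=1}^q\cL_{f_\theta}^k\mathbf 1_{[i]}\geqslant e^{-qL}$. Integrating gives $q\,\mu_\theta([i])\geqslant e^{-qL}$. Therefore $K_n=q\exp(qL+v_1+\dots+v_n)$ has the required properties.
\end{proof}

\subsection{The geometric mean of two Jacobians}

\begin{lemma}\label{le:mean}
Let $A\ne B$ be normalized continuous potentials. There are $a,C>0$ such that $\cL^n_{(A+B)/2}1\leqslant Ce^{-an}$ on $\Omega$ for all $n\geqslant1$.
\end{lemma}

\begin{proof}
Put
\[
G=\frac{A+B}2,\qquad H=\log\frac{e^A+e^B}2 .
\]
The potential $H$ is normalized. By the arithmetic--geometric mean inequality $G\leqslant H$, with strict inequality on the nonempty open set $\{A\ne B\}$, and hence on some cylinder $C_m(w)$.

Let $N=m+q$ and $x\in\Omega$. Join $w_1\dots w_m$ to $x$ by fewer than $q$ symbols, and add admissible symbols on the left to obtain a point $z$ with $\sigma^Nz=x$. Then $\sigma^jz\in C_m(w)$ for some $j<N$, so $S_NG(z)<S_NH(z)$. Comparing the sums \eqref{eq:iterate} term by term, we get
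\[
\cL_G^N1(x)<\cL_H^N1(x)=1 .
\]
As $\Omega$ is compact, $\cL_G^N1\leqslant e^{-aN}$ for some $a>0$. Since also $\cL_G1\leqslant1$, positivity yields $\cL_G^n1\leqslant e^{-aN\lfloor n/N\rfloor}\leqslant e^{aN}e^{-an}$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\mu=\mu_{\theta_0}$ and $A=f_{\theta_0}$. Fix $\theta\ne\theta_0$, put $B=f_\theta\ne A$, and take $a,C$ from Lemma~\ref{le:mean}. The sets
\[
U=\{t\in\Theta:\|f_t-A\|_\infty<a/2\},\qquad
V=\{t\in\Theta:\|f_t-B\|_\infty<a/2\}
\]
are open neighborhoods of $\theta_0$ and $\theta$ respectively, and $\Pi_0(U)>0$. Restrict the denominator of \eqref{eq:posterior} to $U$ and apply Lemma~\ref{le:gibbs}. This gives, for every $y$,
\[
\Pi_n(V\mid y)\leqslant
\frac{K_n\,e^{S_nB(y)+an/2}}{\Pi_0(U)\,K_n^{-1}\,e^{S_nA(y)-an/2}}
=\frac{K_n^2\,e^{an}}{\Pi_0(U)}\,e^{S_n(B-A)(y)} .
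\]
On the other hand, by \eqref{eq:fixed}, \eqref{eq:iterate} and Lemma~\ref{le:mean},
\[
\int e^{S_n(B-A)/2}\,d\mu
=\int\cL_A^n\big(e^{S_n(B-A)/2}\big)\,d\mu
=\int\cL^n_{(A+B)/2}1\,d\mu\leqslant Ce^{-an}.
\]
A probability is at most its square root, so
\[
\int\Pi_n(V\mid y)\,d\mu(y)
\leqslant\int\sqrt{\Pi_n(V\mid y)}\,d\mu(y)
\leqslant\frac{C\,K_n}{\sqrt{\Pi_0(U)}}\,e^{-an/2}
=O(e^{-an/3}).
\]
Finitely many of the sets $V$ cover the compact set $\Theta\setminus B_\delta$. Adding their bounds proves \eqref{eq:inmean}.

By \eqref{eq:inmean} and Markov's inequality,
\[
\mu\big\{y:\Pi_n(\Theta\setminus B_\delta\mid y)>e^{-c_\delta n}\big\}\leqslant D_\delta\,e^{-c_\delta n}.
\]
The right side is summable, so the Borel--Cantelli lemma gives \eqref{eq:as} for $\mu$-almost every $y$. A single null set serves for all the radii $1/k$. It then serves for every $\delta$, if we use for $\delta$ the constants of the largest radius $1/k\leqslant\delta$. Off this null set, every ball about $\theta_0$ has posterior mass tending to $1$, which means that $\Pi_n(\cdot\mid y)\to\delta_{\theta_0}$.
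\end{proof}

\begin{thebibliography}{99}

\bibitem{Berk} R. H. Berk, \emph{Limiting behavior of posterior distributions when the model is incorrect}, Ann. Math. Statist. 37 (1966), 51--58.

\bibitem{BK} M. Bramson and S. Kalikow, \emph{Nonuniqueness in $g$-functions}, Israel J. Math. 84 (1993), 153--160.

\bibitem{DLL} M. Denker, A. O. Lopes and S. R. C. Lopes, \emph{Dynamical hypothesis tests and decision theory for Gibbs distributions}, Discrete Contin. Dyn. Syst. 43 (2023), 1942--1958.

\bibitem{FLL} H. H. Ferreira, A. O. Lopes and S. R. C. Lopes, \emph{Decision theory and large deviations for dynamical hypotheses tests: the Neyman--Pearson lemma, min-max and Bayesian tests}, J. Dyn. Games 9 (2022), no.~2; arXiv:2101.08227.

\bibitem{JOP} A. Johansson, A. \"Oberg and M. Pollicott, \emph{Unique Bernoulli $g$-measures}, J. Eur. Math. Soc. 14 (2012), 1599--1615.

\bibitem{Ko} L. H. Koopmans, \emph{Asymptotic rate of discrimination for Markov processes}, Ann. Math. Statist. 31 (1960), 982--994.

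\bibitem{Lo} A. O. Lopes, \emph{Ergodic theory in classical and Bayesian inference}, arXiv:2606.07901.

\bibitem{LLV} A. O. Lopes, S. R. C. Lopes and P. Varandas, \emph{Bayes posterior convergence for loss functions via almost additive thermodynamic formalism}, J. Stat. Phys. 186 (2022), article 35; arXiv:2012.05601.

\bibitem{MMN} K. McGoff, S. Mukherjee and A. B. Nobel, \emph{Gibbs posterior convergence and the thermodynamic formalism}, Ann. Appl. Probab. 32 (2022), 461--496; numbering as in arXiv:1901.08641.

\bibitem{Ne} J. Nemb\'e, \emph{Minimum description length estimation for stochastic processes: resolvability on path space}, arXiv:2612.45173.

\bibitem{PP} W. Parry and M. Pollicott, \emph{Zeta functions and the periodic orbit structure of hyperbolic dynamics}, Ast\'erisque 187--188 (1990).

\bibitem{Sch} L. Schwartz, \emph{On Bayes procedures}, Z. Wahrsch. Verw. Gebiete 4 (1965), 10--26.

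\bibitem{Sh} C. R. Shalizi, \emph{Dynamics of Bayesian updating with dependent data and misspecified models}, Electron. J. Stat. 3 (2009), 1039--1074.

\bibitem{SM} L. Su and S. Mukherjee, \emph{Large deviation asymptotics and Bayesian posterior consistency on stochastic processes and dynamical systems}, arXiv:2106.06894.

\bibitem{VZ} P. Varandas and Y. Zhao, \emph{Weak specification properties and large deviations for non-additive potentials}, Ergodic Theory Dynam. Systems 35 (2015), 968--993.

\bibitem{Wald} A. Wald, \emph{Note on the consistency of the maximum likelihood estimate}, Ann. Math. Statist. 20 (1949), 595--601.

\bibitem{Wa} S. Walker, \emph{New approaches to Bayesian consistency}, Ann. Statist. 32 (2004), 2028--2043.

\end{thebibliography}

\end{document}
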